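\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\sech}{sech}

\title{An Elementary Error Analysis of Randomized Neural Networks\\ for Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the a priori $L^2$ error estimate of Hu and Wu for randomized neural networks (RaNNs) applied to elliptic interface problems. We first bound the approximation error by one integration by parts and a variance computation. We then bound the generalization error by comparing two least-squares problems that differ in one row. No concentration inequality, covering number or Rademacher complexity is used. Under the same hypotheses the resulting estimate is sharper: the truncation term improves from $q^{-2}$ to $q^{-4}$, where $q$ is the range of the hidden parameters, and the generalization term loses its logarithm.
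\end{abstract}

\section{Introduction}
Elliptic interface problems describe diffusion through materials that meet along a surface, across which the solution and its flux may jump. Fitting a mesh to that surface can be costly, which makes meshfree solvers attractive. Randomized neural networks (RaNNs) are among the simplest of these. Their $M$ hidden parameters are drawn once from a density on $[-q,q]^{d+1}$, and their output coefficients are fitted by least squares at about $n$ random points.

Hu and Wu \cite[Theorem 3.3]{HW} estimated the total error of this method. Suppose that the exact solution $v^*$ lies piecewise in the Barron space $B^4$, and that the output coefficients are confined to a weighted $\ell^1$ ball of radius $C_B\ge C_q$. They showed that the computed solution $\hat u$ satisfies
\begin{equation}\label{eq:HW}
\E\|\hat u-v^*\|_{0,\Omega}^2\lesssim \frac1{q^2}+\frac{I_q}{M}+\frac{C_B^4M\log(C_BM(q+1)n)}{n},
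\end{equation}
where the constants $C_q$ and $I_q$ measure how well the density suits the solution. Our aim is an elementary proof of \eqref{eq:HW}.

Approximation bounds for RaNNs usually start from the ridgelet representation \cite{Candes,Murata,SM}, whose use with $\tanh$ and random weights is studied in \cite{LSCWL,MG}. The derivation in \cite{HW} analyzes the Fourier transform of $\tanh(x)/(1+x^2)$ and proves weighted moment bounds for the representing coefficient. The sampling error is then controlled in $C^2$ by symmetrization and contraction. Sun and Wang \cite{SW}, who treat surface equations, reuse these results and add an Efron--Stein step to bound the second moment.

For the generalization error, \cite{HW} combines local Rademacher complexities, Talagrand's inequality, peeling and Dudley's integral. The shortest replacement that we know of is \cite[Proposition 4.1 and Lemma 4.2]{SW}. It applies Bernstein's inequality on a net, takes a union bound and integrates the tail, and it gives a term of order $C_B^2M\log(C_Bn)/n$. Both arguments compare the empirical and expected losses uniformly over the hypothesis space. It is known in learning theory that stability arguments can avoid such uniform bounds for convex problems \cite{AG,FW,GS,KL}, and we take that route.

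\textbf{Contributions.} The tools below have precedents, which we credit where they are used. What we add is a proof that needs nothing heavier.
\begin{itemize}
\item We evaluate the ridgelet integral over a ball of weights exactly. It is an average of partial Fourier integrals of the target, so the truncation error is essentially a Fourier tail (Lemma~\ref{lem:rep}). The sampling error is measured in the loss itself, where it is a variance (Theorem~\ref{thm:app}).
\item We replace the empirical process argument by a deterministic inequality about nearest points of a convex set (Lemma~\ref{lem:loo}). The five loss terms are handled by adding one sample to one term at a time (Theorem~\ref{thm:gen}).
\item We obtain \eqref{eq:HW} for the same estimator, with no larger constants $C_q$ and $I_q$ (the latter up to a dimensional factor), and with better first and last terms (Theorem~\ref{thm:main} and Remark~\ref{rem:compare}).
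\end{itemize}

Section~\ref{sec:pre} fixes the setting. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:con} discusses their scope.

\section{Preliminaries}\label{sec:pre}
We recall the function spaces, the problem and the loss of \cite{HW}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{m,U}$ for the norm of $H^m(U)$, and $\|\cdot\|_{C^2}$ for the largest supremum norm of a derivative of order at most two. The Fourier transform is $\widehat v(\xi)=\int v(x)e^{-\ii\xi\cdot x}dx$. A function on a bounded set $U\subset\R^d$ belongs to the Barron space $B^s(U)$ if it has an extension $v\in L^1(\R^d)$ with
\begin{equation}\label{eq:barron}
\int_{\R^d}(1+|\xi|)^s|\widehat v(\xi)|\,d\xi<\infty .
\end{equation}
For a real function, the extension can be taken real and compactly supported. Indeed, taking the real part preserves \eqref{eq:barron}. So does multiplying by a smooth cutoff, which convolves $\widehat v$ with a Schwartz function. We always take $s\ge2$, so that $v\in C^2(\R^d)$.

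Constants implied by $\lesssim$ and $\asymp$ may depend on $d$, $s$, the interface problem and its solution, the penalty weights, and the function $\rho$ fixed below. They never depend on $M$, $n$, $q$, $C_B$ or the sampling density.

\subsection{Elliptic interface problem}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, divided by a closed $C^2$ interface $\Gamma\subset\Omega$ into an inner part $\Omega_1$ and an outer part $\Omega_2$. We identify a function $w$ with the pair $(w_1,w_2)$ of its restrictions and put $\jump w=w_2-w_1$. The unit normal $\mathbf n$ points into $\Omega_2$ on $\Gamma$ and outward on $\partial\Omega$. With $\beta$ equal to a constant $\beta_i>0$ on $\Omega_i$, let $v^*$ solve
\begin{equation}\label{eq:pde}
-\beta_i\Delta v_i^*=g\ \text{ in }\Omega_i,\qquad
\jump{\beta\dn v^*}=g_n,\ \ \jump{v^*}=g_d\ \text{ on }\Gamma,\qquad
v_2^*=g_b\ \text{ on }\partial\Omega .
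\end{equation}
As in \cite[Section 2.2 and Appendix B]{HW}, the setting includes piecewise $H^2$ regularity: for every $g\in L^2(\Omega)$, problem \eqref{eq:pde} with $g_n=g_d=g_b=0$ has a solution $\mu$ with
\begin{equation}\label{eq:reg}
\|\mu\|_{2,\Omega_1}+\|\mu\|_{2,\Omega_2}\lesssim\|g\|_{0,\Omega}.
\end{equation}
This is classical when $\Omega$ is smooth or a convex polygon; see \cite{CZ,HZ}.

\subsection{Neural network method for interface problems}
Fix penalty weights $\lambda_1,\dots,\lambda_5>0$. For $w\in X:=C^2(\overline\Omega_1)\times C^2(\overline\Omega_2)$, define
\[
\cR_iw=-\lambda_i\beta_i\Delta w_i\ \ (i=1,2),\qquad
\cR_3w=\lambda_3\jump{\beta\dn w},\qquad
\cR_4w=\lambda_4\jump w,\qquad
\cR_5w=\lambda_5w_2 .
\]
These are functions on $\Omega_1,\Omega_2,\Gamma,\Gamma,\partial\Omega$, respectively, and $P_1,\dots,P_5$ denote the uniform distributions on those sets. The expected loss is
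\[
L(u)=|u-v^*|_*^2,\qquad\text{where}\quad |w|_*^2=\sum_{k=1}^5\|\cR_kw\|_{L^2(P_k)}^2 .
\]
The seminorm $|\cdot|_*$ comes from a semi-inner product, and
\begin{equation}\label{eq:bounded}
|w|_*\lesssim\max_k\|\cR_kw\|_\infty\lesssim\|w\|_X .
\end{equation}
The training points $x_{k,j}\sim P_k$, $1\le j\le n_k$, are independent, and the sample sizes are comparable: $n_k\asymp n$. The least-squares objective is
\begin{equation}\label{eq:emp}
\sum_{k=1}^5\sum_{j=1}^{n_k}\big|\cR_k(u-v^*)(x_{k,j})\big|^2 .
\end{equation}
It involves $v^*$ only through the data in \eqref{eq:pde}. Dividing the $k$th inner sum by $n_k$ amounts to replacing $\lambda_k$ by $\lambda_k\sqrt{n/n_k}\asymp\lambda_k$, so that variant is covered too.

\section{Main results}\label{sec:main}
We define the estimator, show that the loss controls its error, and then state the bounds on the loss.

\subsection{RaNN method for elliptic interface problems}
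Let $p$ be a strictly positive probability density on $Q=[-q,q]^{d+1}$. For $\theta=(\omega,b)\in\R^d\times\R$, put $\Phi_\theta(x)=\tanh(\omega\cdot x+b)$, so that
\begin{equation}\label{eq:feature}
\|\Phi_\theta\|_{C^2(\R^d)}\le(1+|\omega|)^2 .
\end{equation}
For $i=1,2$, draw $\theta_m^i=(\omega_m^i,b_m^i)$, $1\le m\le M$, i.i.d.\ from $p$, with all hidden parameters independent of the training points. The hypothesis space is
\[
F=\Big\{(u_1,u_2):\ u_i=\sum_{m=1}^Ma_m^i\Phi_{\theta_m^i},\quad
\sum_{m=1}^M(1+|\omega_m^i|)^2|a_m^i|\le C_B,\quad i=1,2\Big\}.
\]
It is compact and convex, has dimension at most $2M$, and satisfies $\|u\|_X\lesssim C_B$ for all $u\in F$. The estimator $\hat u$ is any measurable choice of a minimizer of \eqref{eq:emp} over $F$.

\begin{theorem}\label{thm:con}
Every $w\in X$ satisfies $\|w\|_{0,\Omega}\lesssim|w|_*$.
\end{theorem}
\begin{proof}
We use the standard duality argument, as in \cite[Theorem 3.1]{SW}. Let $\mu$ be given by \eqref{eq:reg} with $g=w$. Both $\mu$ and $\beta\dn\mu$ have no jump on $\Gamma$, and $\mu=0$ on $\partial\Omega$. Green's second identity on $\Omega_1$ and $\Omega_2$ therefore gives
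\[
\|w\|_{0,\Omega}^2=-\sum_{i=1}^2\int_{\Omega_i}\mu\,\beta_i\Delta w_i
-\int_\Gamma\mu\jump{\beta\dn w}+\int_\Gamma\jump w\,\beta\dn\mu
-\int_{\partial\Omega}w_2\,\beta_2\dn\mu .
\]
By Cauchy--Schwarz, the trace theorem and \eqref{eq:reg}, the right side is $\lesssim|w|_*\|w\|_{0,\Omega}$.
\end{proof}

\subsection{Theoretical analysis}
We first specify $C_q$ and $I_q$. Suppose that $v_i^*\in B^s(\Omega_i)$. Fix real extensions $v_1,v_2$ that satisfy \eqref{eq:barron} and are supported in a ball $\{|x|\le R\}$ with $R\ge1$. Fix any complex-valued $\rho\in C_c^\infty(\R\setminus\{0\})$ normalized by
\begin{equation}\label{eq:rho}
(2\pi)^d\int_\R\rho(t)\kappa(t)\,dt=1,\qquad\text{where}\quad\kappa(t)=\frac{\pi}{\ii\sinh(\pi t/2)},
\end{equation}
and define
\begin{equation}\label{eq:alpha}
\alpha_i(\omega,b)=\int_\R\widehat v_i(t\omega)\,|t|^d\rho(t)\,e^{-\ii tb}\,dt,\qquad
G=(1+|\omega|)^2\max_{i=1,2}|\alpha_i| .
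\end{equation}
The function $G$ is bounded on $Q$. If $\inf_Qp>0$, let $Q'=Q$. Otherwise let $Q'=\{\theta\in Q:p(\theta)\ge\varepsilon\}$, with $\varepsilon>0$ so small that $\int_{Q\setminus Q'}G\le(1+q)^{2-s}$. In either case the constants
\begin{equation}\label{eq:const}
C_q=\sup_{Q'}\frac Gp,\qquad I_q=\int_{Q'}\frac{G^2}{p}\,d\theta
\end{equation}
are finite.

\begin{theorem}\label{thm:main}
Let $M,d,n\in\mathbb N^+$, $q>0$ and $s\ge2$. If $v_i^*\in B^s(\Omega_i)$ for $i=1,2$ and $C_B\ge C_q$, then
\[
\E\|\hat u-v^*\|_{0,\Omega}^2\lesssim\frac1{(1+q)^{2s-4}}+\frac{I_q}{M}+\frac{(1+C_B)^2M}{n},
\]
where the expectation is over the hidden parameters and the training points.
\end{theorem}

The case $s=4$ implies \eqref{eq:HW}; Remark~\ref{rem:compare} compares the constants. The first two terms come from approximation.

\begin{theorem}\label{thm:app}
Under the hypotheses of Theorem~\ref{thm:main}, there is $u^\circ\in F$, depending on the hidden parameters but not on the training points, such that
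\[
\E L(u^\circ)\lesssim(1+q)^{4-2s}+I_q/M .
\]
\end{theorem}

The corresponding statements in \cite{HW,SW} bound an error in $C^2$, which requires a supremum over $x$. Since $L$ is quadratic, Maurey's Hilbert space sampling argument suffices here, as in \cite{Barron,RR}. We can afford this weaker measure of error because the next bound involves only $L$.

\begin{theorem}\label{thm:gen}
Let $v^*\in X$ and fix the hidden parameters. For every $u\in F$,
\[
\E_xL(\hat u)\lesssim L(u)+\frac{(1+C_B)^2M}{n},
\]
where $\E_x$ is the expectation over the training points.
\end{theorem}

For identically distributed samples, rates of this kind without a logarithm were obtained through stability by Koren and Levy \cite{KL} and by Gonen and Shalev-Shwartz \cite{GS}. Our samples follow five different laws. This costs only a constant factor in front of $L(u)$.

\section{Proof of main results}\label{sec:proof}
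\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:con} to $\hat u-v^*$, and then Theorem~\ref{thm:gen} with $u=u^\circ$, conditionally on the hidden parameters. This gives
\[
\E\|\hat u-v^*\|_{0,\Omega}^2\lesssim\E L(\hat u)\lesssim\E L(u^\circ)+\frac{(1+C_B)^2M}{n},
\]
and Theorem~\ref{thm:app} bounds $\E L(u^\circ)$.
\end{proof}

\subsection{Approximation error}
The following lemma is the Fourier proof of ridgelet inversion \cite{SIS,SM}, stopped at a finite radius. The device of treating $\tanh$ as the primitive of an integrable function also appears in \cite[Appendix B]{LSCWL}.

\begin{lemma}\label{lem:rep}
Let $r=q/(2R)$ and $S=\{|\omega|\le r,\ |b|\le q\}\subset Q$. For $i=1,2$,
\[
\Big\|v_i-\int_S\alpha_i(\theta)\Phi_\theta\,d\theta\Big\|_{C^2(\R^d)}\lesssim(1+q)^{2-s}.
\]
\end{lemma}
\begin{proof}
We drop the index $i$. If $f\in C_c^\infty(\R\setminus\{0\})$, then $\widehat f=-h'$, where the Schwartz function $h$ is the Fourier transform of $f(t)/(\ii t)$. The Fourier transform of $\tanh'=\sech^2$ is $\pi t/\sinh(\pi t/2)=\ii t\kappa(t)$. Integration by parts and Fubini's theorem thus give
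\[
\int_\R\tanh(z+b)\widehat f(b)\,db=\int_\R\sech^2(z+b)h(b)\,db=\int_\R f(t)\kappa(t)e^{\ii tz}\,dt .
\]
Take $z=\omega\cdot x$ and $f(t)=\widehat v(t\omega)|t|^d\rho(t)$, which is smooth because $v$ has compact support. Then $\widehat f=\alpha(\omega,\cdot)$. Integrating over $|\omega|\le r$ and substituting $\xi=t\omega$, we find
\[
V(x):=\int_{|\omega|\le r}\int_\R\alpha(\theta)\Phi_\theta(x)\,db\,d\omega
=\int_\R\rho(t)\kappa(t)\int_{|\xi|\le r|t|}\widehat v(\xi)e^{\ii\xi\cdot x}\,d\xi\,dt .
\]
Without the restriction on $\xi$, the right side equals $v(x)$, by \eqref{eq:rho} and Fourier inversion. Let $t_0>0$ be the minimum of $|t|$ on the support of $\rho$. Then \eqref{eq:barron} yields
\[
\|v-V\|_{C^2}\lesssim\int_{|\xi|>rt_0}(1+|\xi|)^2|\widehat v(\xi)|\,d\xi\lesssim(1+q)^{2-s}.
\]

It remains to discard $|b|>q$ from $V$. By Fubini's theorem, $\alpha(\omega,b)=\int_{|y|\le R}v(y)\psi(\omega\cdot y+b)\,dy$, where the Schwartz function $\psi$ is the Fourier transform of $|t|^d\rho(t)$. If $|b|\ge2R|\omega|$, then $|\omega\cdot y+b|\ge|b|/2$ in this integral. Hence
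\begin{equation}\label{eq:decay}
|\alpha(\omega,b)|\lesssim(1+|b|)^{-d-s-1}\qquad\text{for }|b|\ge2R|\omega| .
\end{equation}
This applies on $\{|\omega|\le r,\ |b|>q\}$. By \eqref{eq:feature}, the contribution of that region to $V$ has $C^2$ norm $\lesssim(1+q)^{d+2}(1+q)^{-d-s}=(1+q)^{2-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Define
\[
U_i(\theta)=\mathbf 1_{S\cap Q'}(\theta)\,\frac{\operatorname{Re}\alpha_i(\theta)}{p(\theta)}\,\Phi_\theta,\qquad
u_i^\circ=\frac1M\sum_{m=1}^MU_i(\theta_m^i).
\]
Each coefficient satisfies $(1+|\omega_m^i|)^2|a_m^i|\le C_q/M$, so $u^\circ\in F$. The mean of $u_i^\circ$ is $T_i=\operatorname{Re}\int_{S\cap Q'}\alpha_i\Phi_\theta\,d\theta$. Since $v_i$ is real, Lemma~\ref{lem:rep}, \eqref{eq:feature} and the choice of $Q'$ give
\begin{equation}\label{eq:bias}
\|v_i-T_i\|_{C^2}\lesssim(1+q)^{2-s}.
\end{equation}
View a function on $\Omega_i$ as an element of $X$ whose other component is zero. The terms $U_i(\theta_m^i)-T_i$, $1\le m\le M$, are independent and centered, so their cross products have mean zero. By \eqref{eq:bounded} and \eqref{eq:feature},
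\[
\E|u_i^\circ-T_i|_*^2\le\frac1M\,\E|U_i(\theta_1^i)|_*^2\lesssim\frac1M\int_{Q'}\frac{G^2}{p}\,d\theta=\frac{I_q}M .
\]
The triangle inequality, \eqref{eq:bounded} and \eqref{eq:bias} finish the proof.
\end{proof}

\subsection{Generalization error}
The next lemma bounds the effect of deleting one row from a convexly constrained least-squares problem. It is a leave-one-out form of the link between stability and leverage scores in \cite{FW} and \cite[Lemma 17]{AG}.

\begin{lemma}\label{lem:loo}
Let $K\subset[-B,B]^N$ be a convex set of affine dimension at most $D$, and let $J\subset\{1,\dots,N\}$. Suppose that $y$ minimizes $|z|^2$ over $z\in K$ and that, for $j\in J$, the point $y^j$ minimizes $|z|^2-z_j^2$ over $z\in K$. Then
\[
\sum_{j\in J}(y_j^j)^2\le|y|^2+4B^2D .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $K-K$. Fix $j\in J$, and put $e=y^j-y$ and $\delta_j=(y_j^j)^2-y_j^2$. Convexity and the minimality of $y$ give $y\cdot e\ge0$. Using this and then the minimality of $y^j$, we obtain
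\[
|e|^2\le|y^j|^2-|y|^2\le\delta_j .
\]
Since $e=\Pi e$ and the $j$th row of $\Pi$ has squared length $\Pi_{jj}$, we have $e_j^2\le\Pi_{jj}|e|^2$. Therefore
\[
\delta_j^2=(y_j^j+y_j)^2e_j^2\le4B^2\Pi_{jj}\delta_j,
\]
and so $\delta_j\le4B^2\Pi_{jj}$. Sum over $j\in J$ and use $\operatorname{tr}\Pi\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix $k\in\{1,\dots,5\}$ and add an independent point $x_{k,n_k+1}\sim P_k$ to the training set. Let $K$ consist of the residual vectors $\big(\cR_l(w-v^*)(x_{l,j})\big)_{l,j}$ on the enlarged set, as $w$ ranges over $F$. It is compact and convex, and has affine dimension at most $2M$. By \eqref{eq:bounded}, its entries are bounded by a deterministic $B\lesssim1+C_B$. Its shortest vector $y$ is no longer than the residual vector of $u$, so
\[
\E_x|y|^2\le(1+\max_ln_l)\,L(u).
\]

For $1\le j\le n_k+1$, let $\hat u^j$ be the estimator computed after deleting $x_{k,j}$. The remaining points have the law of the original training set and are independent of $x_{k,j}$. This gives the equality below, and Lemma~\ref{lem:loo} gives the inequality:
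\[
(n_k+1)\,\E_x\|\cR_k(\hat u-v^*)\|_{L^2(P_k)}^2
=\E_x\sum_{j=1}^{n_k+1}\big|\cR_k(\hat u^j-v^*)(x_{k,j})\big|^2
\le\E_x|y|^2+8B^2M .
\]
Divide by $n_k+1\asymp n$ and sum over $k$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. The two remarks below relate it to \cite{HW}.

\begin{remark}[Recovery of \eqref{eq:HW}]\label{rem:compare}
Let $s=4$. Take for $\rho$ the auxiliary function in the proof of \cite[Theorem 4.3]{HW}, multiplied by its normalizing factor $C/(2\pi)$. Then \eqref{eq:rho} holds, because $\kappa$ is the Fourier transform of $\tanh$ away from the origin. Our $\alpha_i(\omega,b)$ is the coefficient written $\alpha(\omega,-b)$ there. The constants in \cite[Lemma 4.6]{HW}, maximized over the two subdomains, are $\sup_QG/p$ and a quantity comparable to $\int_Q(1+|\omega|)^2G^2/p$. They dominate \eqref{eq:const}, the second up to a factor depending on $d$. Thus our hypothesis on $C_B$ is no stronger, and our first two terms are bounded by those of \eqref{eq:HW}.

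For $C_B\ge2$ the same holds for the last term, since
\begin{equation}\label{eq:last}
(1+C_B)^2\lesssim C_B^4\log(C_BM(q+1)n).
\end{equation}
Now let $C_B<2$. For large $q$ we have $C_B\gtrsim1$. This bound is used tacitly in the proof of \cite[Theorem 3.5]{HW}, and it is automatic when $v^*\ne0$, by \eqref{eq:bias} and $\|T_i\|_{C^2}\le C_q$. Hence \eqref{eq:last} still holds for $q$ above a fixed $q_0$. For $q\le q_0$ we simply have $\|\hat u-v^*\|_{0,\Omega}^2\lesssim1\lesssim q^{-2}$. A negative logarithm does no harm, since $x\log x\ge-1/e$ keeps the last term of \eqref{eq:HW} above $-q^{-2}/e$.
\end{remark}

\begin{remark}[Constants independent of $q$]
As in \cite{HW}, a density adapted to $v^*$ keeps $C_q$ and $I_q$ bounded. For $s\ge3$, the function $G$ is integrable on $\R^{d+1}$. On $\{|b|\ge2R|\omega|\}$ this follows from \eqref{eq:decay}. On the complement, \eqref{eq:alpha} bounds the integral by a multiple of $\sum_i\int(1+|\xi|)^3|\widehat v_i|\,d\xi$. Taking $p$ proportional to $G+e^{-|\theta|^2}$ on $Q$ gives $C_q\le\|G\|_{L^1}+\pi^{(d+1)/2}$ and $I_q\le C_q^2$.
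\end{remark}

\section{Conclusions}\label{sec:con}
The error estimate of Hu and Wu follows, in a sharper form, from Green's identity, a Fourier tail bound, a variance computation and the trace of a projection. The proof is short because the estimate is stated in expectation and the estimator minimizes a quadratic over a convex set of finite dimension. The method itself is unchanged, so we refer to \cite{HW} for numerical experiments.

Our argument bypasses the $C^2$ sampling bounds and the high-probability bounds that serve as intermediate results in \cite{HW,SW}, and it does not reprove them. It also relies on convexity. For nonlinear equations the set of residual vectors need not be convex, and a substitute for Lemma~\ref{lem:loo} would be required.

\end{document}
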